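# An Elementary Proof of the Dual Robustness Certificate for Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zügner and Günnemann certify graph convolutional networks against flips of binary node attributes. Their main theorem expresses the dual of a linear relaxation as a backward pass through the network. We prove this theorem, including that the relaxation's optimum is attained, by eliminating one hidden unit at a time. The proof needs no strong duality, minimax theorem, or KKT conditions, and it also yields the closed form of the budget variables. We further show that the integrality theorem stated in the same paper is false, and we give a correct replacement. This error does not affect the soundness of the certificates.

## 1 Introduction

A graph neural network (GNN) classifies a node using the attributes of a whole neighborhood, and a few changes to these attributes can alter the prediction. Zügner and Günnemann [1] showed how to rule such attacks out. They relax the worst-case classification margin to a linear program and reduce its dual to a function $g$ that one backward pass evaluates. Both their certificates and their robust training rest on this result [1, Thm. 4.3].

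Its proof, however, is much more involved than the formula. It introduces ten families of multipliers and removes most of them by complementarity arguments. Optimizing the budget variables [1, Thm. 4.4] then takes a second dualization and a check of the KKT conditions. Can one see directly that the maximum of $g$ is the value of the relaxation?

In this work we give such an argument. Our contributions are:

1) *Elementary proof:* We prove both theorems from first principles, for any depth and any budgets.

2) *Integrality:* We refute the claim that relaxing the binary attributes is lossless [1, Thm. 4.2], and we identify the loss as a minimax gap.

3) *Activation bounds:* We make explicit in which sense the activation bounds must be valid, and we show that the main theorem fails under the weaker reading.

The key idea is that the last hidden unit can be replaced by a *single line* without changing the optimal value. What remains is a problem of the same kind with one unit fewer. Once all units are gone, we are left with an affine function of the attributes, which is minimized by sorting.

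## 2 Related Work

The triangle relaxation of the ReLU is due to Ehlers [2]. Wong and Kolter [3] wrote its dual as a backward pass, and [1] extends their derivation to graphs and flip budgets. Substituting lines for ReLUs from the output backwards is the method of CROWN [4] and DeepPoly [5]. Salman et al. [6] showed that it reproduces the bounds of [3], and Chen et al. [7] apply such linear bounds to GNNs. We take this substitution from these works. By itself it gives only a *lower bound* on the relaxation.

Closest to our work are the results on *equality*. Wang et al. [8, Cor. 3.2.1] obtain it for optimized slopes and $\ell_\infty$ perturbations, by deriving the linear programming dual and matching it with the substitution. Lyu et al. [9, Thm. 1] prove it, under a consistency condition on the bounds, for the weaker relaxation that has just one lower line per unit. Our argument covers the full triangle and does not form the dual program: we show that each single substitution can be made lossless.

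The tool for this, Lemma 4.3, is classical. It is a two-function case of the theorem of the alternative in [10], and its proof imitates the one-dimensional step of the Hahn–Banach theorem. Removing variables one by one is in the spirit of Fourier–Motzkin elimination. The greedy selection and its thresholds are those of [1]; we only shorten their verification.

## 3 Preliminaries

We work in the setting of [1]. Fix a target node and let $\dot X$ be the binary attribute matrix of the nodes that influence it. On an input $H^{(1)}=X$ of the same shape, the GNN computes

$$\hat H^{(l+1)}=\dot A^{(l)}H^{(l)}W^{(l)}+\mathbf 1\,b^{(l)\top}\qquad(l=1,\dots,L-1)\tag{1}$$

with $H^{(l)}=[\hat H^{(l)}]_+$ for $l=2,\dots,L-1$. Here $\dot A^{(l)}$ are the message passing matrices restricted to the relevant nodes, and $\hat H^{(L)}$ is the row of logits of the target. The margin between classes $y^*$ and $y$ is $\langle c,\hat H^{(L)}\rangle$, where $c$ is the row $e_{y^*}-e_y$.

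*Notations:* We write $[a]_+=\max(a,0)$ and $[a]_-=\max(-a,0)$, entry-wise for matrices, and $\langle U,V\rangle=\operatorname{Tr}[U^\top V]$. Norms are entry-wise. A *unit* is a triple $i=(l,n,j)$ with $2\le l\le L-1$. Its input is $z_i=\hat H^{(l)}_{nj}$ and its output is $h_i=H^{(l)}_{nj}$. Other layer-wise matrices are indexed by units in the same way.

## 4 Certifying Robustness by Elimination

### 4.1 Convex Relaxations

Given integer budgets $q,Q\ge0$, let

$$\hat{\mathcal X}=\{X \mid 0\le X_{nd}\le 1,\ \ \|X-\dot X\|_1\le Q,\ \ \|X_{n:}-\dot X_{n:}\|_1\le q\ \text{ for all } n\}.$$

The admissible perturbations $\mathcal X$ are the binary matrices in $\hat{\mathcal X}$.

Each unit comes with activation bounds $R_i\le S_i$. It belongs to $\mathcal I_-$ if $S_i\le0$, to $\mathcal I$ if $R_i<0<S_i$, and to $\mathcal I_+$ otherwise. The relaxed GNN keeps Eq. (1) and replaces the ReLU by

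$$h_i=0\ \text{ on }\mathcal I_-,\qquad h_i=z_i\ \text{ on }\mathcal I_+,\qquad [z_i]_+\le h_i\le \frac{S_i(z_i-R_i)}{S_i-R_i}\ \text{ on }\mathcal I.\tag{2}$$

**Problem 1.** *For a set $P$ of inputs, find the minimum $m(P)$ of $\langle c,\hat H^{(L)}\rangle$ subject to $X\in P$ and Eqs. (1) and (2).*

The linear program of [1] has the value $\hat m=m(\hat{\mathcal X})$. Its version with binary attributes has the value $\tilde m=m(\mathcal X)$.

As in [1, Sec. 4.5], $R$ and $S$ are bounds for the *relaxed* GNN. Explicitly:

> **(B)** $R_i\le z_i\le S_i$ whenever $X\in\hat{\mathcal X}$ and the units in the layers before $i$ satisfy Eq. (2).

Section 4.5 verifies (B) for the standard bounds and shows that it cannot be dropped.

### 4.2 Lower Bounds via the Dual

Assign a slope $\Omega_i\in[0,1]$ to every unit. The backward pass starts at $\Phi^{(L)}=-c$ and continues with

$$\hat\Phi^{(l)}=\dot A^{(l)\top}\Phi^{(l+1)}W^{(l)\top},\qquad
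\Phi_i=\begin{cases}0&i\in\mathcal I_-\\ \hat\Phi_i&i\in\mathcal I_+\\ \frac{S_i}{S_i-R_i}[\hat\Phi_i]_+-\Omega_i[\hat\Phi_i]_-&i\in\mathcal I.\end{cases}\tag{3}$$

It defines the affine function

$$F_\Omega(X)=\sum_{i\in\mathcal I}\frac{S_iR_i}{S_i-R_i}[\hat\Phi_i]_+-\sum_{l=1}^{L-1}\mathbf 1^\top\Phi^{(l+1)}b^{(l)}-\langle\hat\Phi^{(1)},X\rangle.\tag{4}$$

For $\eta_n\ge0$ and $\rho\ge0$, put

$$\Delta_{nd}=[\hat\Phi^{(1)}_{nd}]_+(1-\dot X_{nd})+[\hat\Phi^{(1)}_{nd}]_-\dot X_{nd},\qquad \Psi_{nd}=[\Delta_{nd}-\eta_n-\rho]_+ .$$

The dual objective of [1] is then

$$g(\Omega,\eta,\rho)=F_\Omega(\dot X)-\|\Psi\|_1-q\sum_n\eta_n-Q\rho .$$

**Theorem 4.1** ([1, Thm. 4.3]). *The dual of the linear program is equivalent to maximizing $g$. That is,*

$$\hat m=\max\{\,g(\Omega,\eta,\rho)\mid 0\le\Omega\le1,\ \eta\ge0,\ \rho\ge0\,\},$$

*and the maximum is attained.*

The appendix also translates each $(\Omega,\eta,\rho)$ into a feasible point of the unreduced dual with the same value.

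The best $\eta$ and $\rho$ are found by sorting. Call the positions of the $q$ largest entries in each row of $\Delta$ *candidates*, and let $T$ consist of the $Q$ largest candidates. Ties are broken arbitrarily, and a list that is too short is taken entirely. To cover all budgets, we let the $k$-th largest value of a list be $0$ if the list has fewer than $k$ entries, and $\max_{n,d}\Delta_{nd}$ if $k=0$.

**Theorem 4.2** ([1, Thm. 4.4]). *Fix $\Omega$. Let $o_n$ be the $q$-th largest value in row $n$ of $\Delta$, let $\rho^*$ be the $Q$-th largest candidate value, and let $\eta_n^*=[o_n-\rho^*]_+$. Then $(\eta^*,\rho^*)$ maximizes $g(\Omega,\cdot,\cdot)$.*

We prove the two theorems together in the next subsection.

### 4.3 One Unit at a Time

We proceed in three steps: (i) we replace one ReLU by a line, (ii) we repeat this through the network, and (iii) we minimize the resulting affine function.

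**Lemma 4.3.** *Let $f$ and $z$ be affine functions on a convex set $P$. If $f+[z]_+\ge0$ on $P$, then there is an $\omega\in[0,1]$ such that $f+\omega z\ge0$ on $P$.*

*Proof.* Let $\omega$ be the supremum of $0$ and all ratios $-f(x)/z(x)$ with $x\in P$ and $z(x)>0$. By the hypothesis, $\omega\le1$, and $f+\omega z\ge0$ wherever $z\ge0$.

Now let $z(y)<0$. We need $\omega\le -f(y)/z(y)$. The right side is nonnegative since $f(y)\ge0$. If $z(x)>0$, then $z$ vanishes at the point $\frac{z(x)y-z(y)x}{z(x)-z(y)}$ of $P$, so $f\ge0$ there. This says $z(x)f(y)\ge z(y)f(x)$, that is, $-f(x)/z(x)\le-f(y)/z(y)$. ∎

**Lemma 4.4.** *For every nonempty polytope $P\subseteq\hat{\mathcal X}$ we have $m(P)=\max_\Omega\min_{X\in P}F_\Omega(X)$.*

*Proof.* Number the units $1,\dots,k$ layer by layer. Let $P_i$ be the polytope of all $(X,h_1,\dots,h_i)$ with $X\in P$ that satisfy Eq. (2) for the first $i$ units, so that $P_0=P$. By Eq. (1), $z_i$ is an affine function on $P_{i-1}$. By (B), Eq. (2) allows a nonempty interval of values $h_i$ over *every* point of $P_{i-1}$.

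Let $F_k$ be the margin, an affine function on $P_k$. Given $F_i$, write $F_i=f-a_ih_i$ with $f$ independent of $h_i$. Define $F_{i-1}$ by substituting for $h_i$ as follows:

| Case | Substitute for $h_i$ |
|---|---|
| $i\in\mathcal I_-$ | $0$ |
| $i\in\mathcal I_+$ | $z_i$ |
| $i\in\mathcal I$, $a_i\ge0$ | $S_i(z_i-R_i)/(S_i-R_i)$ |
| $i\in\mathcal I$, $a_i<0$ | $\Omega_iz_i$ |

Let $m_i=\min_{P_i}F_i$. In the first three cases we have substituted a minimizing value of $h_i$, so $m_{i-1}=m_i$. In the last case the minimizing value is $[z_i]_+$, so

$$m_i=\min_{P_{i-1}}\big(f+|a_i|\,[z_i]_+\big)\ \ge\ \min_{P_{i-1}}\big(f+\Omega_i|a_i|z_i\big)=m_{i-1}.$$

Lemma 4.3, applied to $f-m_i$ and $|a_i|z_i$, provides an $\Omega_i$ for which equality holds. Thus $m_0\le m_k=m(P)$ for every $\Omega$. Since $F_i$ depends only on $\Omega_{i+1},\dots,\Omega_k$, we can choose $\Omega_k,\dots,\Omega_1$ in this order to obtain $m_0=m(P)$.

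It remains to see that $F_0=F_\Omega$. The margin is $-\langle\Phi^{(L)},\hat H^{(L)}\rangle$, and Eq. (1) gives

$$-\langle\Phi^{(l+1)},\hat H^{(l+1)}\rangle=-\langle\hat\Phi^{(l)},H^{(l)}\rangle-\mathbf 1^\top\Phi^{(l+1)}b^{(l)}.$$

By the table and Eq. (3), the substitution turns $-\hat\Phi_ih_i$ into $-\Phi_iz_i$, plus the constant $\frac{S_iR_i}{S_i-R_i}[\hat\Phi_i]_+$ if $i\in\mathcal I$. Descending through the layers, we therefore have $a_i=\hat\Phi_i$ throughout and arrive at Eq. (4). ∎

For the last step, let $X_\Omega\in\mathcal X$ arise from $\dot X$ by flipping the entries $(n,d)\in T$ with $\Delta_{nd}>0$.

**Lemma 4.5.** *We have $g(\Omega,\eta,\rho)\le F_\Omega(X)$ for all $\eta,\rho\ge0$ and $X\in\hat{\mathcal X}$. Equality holds for $\eta^*$, $\rho^*$ and $X_\Omega$.*

*Proof.* Put $\delta_{nd}=|X_{nd}-\dot X_{nd}|\in[0,1]$. A binary entry can move in only one direction, so

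$$\hat\Phi^{(1)}_{nd}(X_{nd}-\dot X_{nd})\ \le\ \Delta_{nd}\delta_{nd}\ \le\ \Psi_{nd}+(\eta_n+\rho)\delta_{nd}.$$

Summing and using the budgets gives $F_\Omega(\dot X)-F_\Omega(X)\le\|\Psi\|_1+q\sum_n\eta_n+Q\rho$, which is the inequality.

The threshold $\eta_n^*+\rho^*=\max(o_n,\rho^*)$ is at most $\Delta_{nd}$ on $T$ and at least $\Delta_{nd}$ outside $T$. If $\rho^*>0$, then $|T|=Q$. If $\eta^*_n>0$, then row $n$ has $q$ candidates, which all exceed $\rho^*$ and so lie in $T$. Hence

$$\|\Psi\|_1=\sum_{T}(\Delta_{nd}-\eta_n^*-\rho^*)=\sum_T\Delta_{nd}-q\sum_n\eta^*_n-Q\rho^*,$$

and $g(\Omega,\eta^*,\rho^*)=F_\Omega(\dot X)-\sum_T\Delta_{nd}=F_\Omega(X_\Omega)$. ∎

*Proof of Theorems 4.1 and 4.2.* By Lemma 4.5,

$$\max_{\eta,\rho\ge0}g(\Omega,\eta,\rho)=g(\Omega,\eta^*,\rho^*)=\min_{X\in\hat{\mathcal X}}F_\Omega(X).$$

By Lemma 4.4, the maximum of the right side over $\Omega$ is $\hat m$. ∎

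***Discussion:*** The inequality $F_{i-1}\le F_i$ holds at each point of $P_i$ by Eq. (2) alone, and Lemma 4.5 does not use (B). So $g$ bounds the true margin from below as soon as $R$ and $S$ are valid for the exact GNN. Condition (B) is needed only for equality.

### 4.4 Primal Solutions and Integrality

Every $F_\Omega$ has a binary minimizer, so one might expect the same of the linear program. This is asserted in [1, Thm. 4.2 and Cor. 4.5], but it is not true.

**Theorem 4.6.** *There is a GNN with one node, one attribute, two hidden units and the tightest activation bounds for which $\hat m<0<\tilde m$. If the number of attributes may grow, computing $\tilde m$ is NP-hard.*

*Proof.* Take one node with $\dot A^{(l)}=1$, $\dot X=0$ and $q=Q=1$. For the input $x$, let

$$z_1=2x-1,\qquad z_2=1-2x,\qquad \text{margin}=h_1+h_2-\tfrac12 .$$

The tightest bounds are $R_i=-1$ and $S_i=1$. For fixed $x$, the smallest relaxed margin is $|z_1|-\frac12$. Hence $\tilde m=\frac12$, whereas $x=\frac12$ gives $\hat m=-\frac12$.

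For positive integers $w_1,\dots,w_D$, use instead $D$ attributes, $q=Q=D$, and $z_1=-z_2=\sum_dw_d(2x_d-1)$ with bounds $\pm\sum_d w_d$. Then $\tilde m<0$ exactly if $\sum_d\pm w_d=0$ for some choice of signs. Deciding this is the NP-complete problem Partition [11]. ∎

What is true is that the two values differ in the order of optimization.

**Corollary 4.7.** *We have*

$$\hat m=\max_\Omega\min_{X\in\mathcal X}F_\Omega(X)\ \le\ \min_{X\in\mathcal X}\max_\Omega F_\Omega(X)=\tilde m .$$

*Equality holds if, for some optimal $\Omega$, the function $F_\Omega$ has a unique minimizer on $\hat{\mathcal X}$.*

We defer the proof to the appendix. In the first example above, $F_\Omega(x)=(\Omega_1-\Omega_2)(2x-1)-\frac12$ is constant for every optimal $\Omega$. All inputs minimize it, but only $x=\frac12$ solves the linear program. The argument in [1] fails at this point, since it takes the greedy minimizer $X_\Omega$ to be primal optimal.

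***In summary:*** Maximizing $g$ solves the continuous relaxation exactly, though not always its binary version. Positive values of $g$ still certify robustness. Likewise, $X_\Omega$ is still admissible, so it certifies non-robustness whenever it changes the prediction.

### 4.5 Activation Bounds

It remains to check (B) for the bounds used in practice.

**Corollary 4.8.** *In layer 2, all bounds that are valid on $\mathcal X$ satisfy (B). If $\dot A^{(l)}\ge0$, then (B) passes from layer $l$ to layer $l+1$ under the interval recursion*

$$\begin{aligned}R^{(l+1)}&=\dot A^{(l)}\big([R^{(l)}]_+[W^{(l)}]_+-[S^{(l)}]_+[W^{(l)}]_-\big)+\mathbf 1b^{(l)\top},\\ S^{(l+1)}&=\dot A^{(l)}\big([S^{(l)}]_+[W^{(l)}]_+-[R^{(l)}]_+[W^{(l)}]_-\big)+\mathbf 1b^{(l)\top}.\end{aligned}$$

This proof is also in the appendix. In particular, (B) is automatic for $L=3$, the depth used in the experiments of [1]. For deeper networks, [1] prints the interval recursion without the bias and without the positive parts of $R$ and $S$. These must be restored to obtain valid bounds at all; for instance, the printed version fails when $W^{(l)}=0$ and $b^{(l)}\ne0$.

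***Necessity:*** Validity for the exact GNN alone does not suffice for Theorem 4.1. Extend the first example of Theorem 4.6 by a second hidden layer with

$$z_3=4(h_1+h_2)-3,\quad (R_3,S_3)=(-1,1),\qquad z_4=h_1+h_2,\quad (R_4,S_4)=(0,1),$$

and let the margin be $h_4$. The exact GNN has $z_3=z_4=1$ on both admissible inputs, so these bounds are valid for it. Eq. (2) forces $z_3\ge-1$, whence $\hat m\ge\frac12$. But $\hat\Phi_3=0$, so $F_\Omega(x)=(\Omega_1-\Omega_2)(2x-1)$, and Lemma 4.5 gives $g\le F_\Omega(\frac12)=0$ throughout.

## 5 Conclusion

We proved the dual certificate of Zügner and Günnemann by replacing hidden units with lines, one at a time and without loss. One comparison of ratios provides each slope, and one threshold inequality handles both budgets. The same argument shows what the activation bounds must satisfy, and that relaxing the binary attributes amounts to exchanging a minimum and a maximum.

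## 6 Appendix

**The unreduced dual:** Our proof does not use the multipliers of [1], but they can be read off from $(\Omega,\eta,\rho)$. For $i\in\mathcal I$ and for each input entry, set

$$\lambda_i=\frac{[\hat\Phi_i]_+}{S_i-R_i},\qquad \mu_i=\Omega_i[\hat\Phi_i]_-,\qquad \tau_i=(1-\Omega_i)[\hat\Phi_i]_-,$$

$$\gamma^\pm_{nd}=\min\{[\hat\Phi^{(1)}_{nd}]_\pm,\ \eta_n+\rho\},\qquad \varepsilon^\pm_{nd}=[\hat\Phi^{(1)}_{nd}]_\pm-\gamma^\pm_{nd}.$$

These numbers are nonnegative and satisfy

$$\Phi_i=\lambda_iS_i-\mu_i,\qquad \hat\Phi_i=\lambda_i(S_i-R_i)-\tau_i-\mu_i,$$

$$\hat\Phi^{(1)}=\varepsilon^+-\varepsilon^-+\gamma^+-\gamma^-,\qquad \gamma^+_{nd}+\gamma^-_{nd}\le\eta_n+\rho .$$

Together with $\Phi^{(L)}=-c$ and Eq. (3) on $\mathcal I_\pm$, these are the constraints of the unreduced dual. Its objective is

$$\sum_{i\in\mathcal I}\lambda_iS_iR_i-\sum_l\mathbf 1^\top\Phi^{(l+1)}b^{(l)}+\sum_{n,d}\big(\dot X_{nd}(\gamma^-_{nd}-\gamma^+_{nd})-\varepsilon^+_{nd}\big)-q\sum_n\eta_n-Q\rho .$$

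The summand for $(n,d)$ equals $-\dot X_{nd}\hat\Phi^{(1)}_{nd}-\Psi_{nd}$, both for $\dot X_{nd}=0$ and for $\dot X_{nd}=1$. So the objective equals $g$. By weak duality and Theorem 4.1, every maximizer of $g$ thus yields an optimal solution of the unreduced dual.

### 6.1 Proofs

*Proof of Corollary 4.7.* By Lemma 4.5, $F_\Omega$ attains its minimum over $\hat{\mathcal X}$ at $X_\Omega\in\mathcal X$. Lemma 4.4 with $P=\hat{\mathcal X}$ therefore gives the formula for $\hat m$. Lemma 4.4 with $P=\{X\}$, minimized over $X\in\mathcal X$, gives the formula for $\tilde m$. The inequality follows from $\mathcal X\subseteq\hat{\mathcal X}$.

Let $\Omega$ be optimal and let $X^*$ be the input of an optimal solution of the linear program. Then

$$F_\Omega(X^*)\le m(\{X^*\})=\hat m=\min_{\hat{\mathcal X}}F_\Omega .$$

If the minimizer of $F_\Omega$ is unique, it follows that $X^*=X_\Omega\in\mathcal X$, and so $\tilde m=\hat m$. ∎

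*Proof of Corollary 4.8.* The proof of Lemma 4.5 works for any matrix in place of $\hat\Phi^{(1)}$ and does not use (B). Hence every affine function attains its minimum over $\hat{\mathcal X}$ at a point of $\mathcal X$. Applying this to $\pm z_i$ for the units of layer 2 proves the first claim. For $\dot A^{(1)}\ge0$, the extreme values obtained in this way are exactly the top-$Q$ bounds of [1, Sec. 4.5].

For the second claim, $R_i\le z_i\le S_i$ and Eq. (2) imply $[R_i]_+\le h_i\le[S_i]_+$. Insert these inequalities into Eq. (1), using $W^{(l)}=[W^{(l)}]_+-[W^{(l)}]_-$ and $\dot A^{(l)}\ge0$. ∎
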